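# Understanding What Interval Bounds Can Certify: Collapse to Linear Classifiers on Randomly Oriented Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that can be certified by interval bound propagation (IBP) are markedly less accurate than networks that are only empirically robust. This gap is attributed to regularization, which has mainly been analyzed through the weights of linear models. We describe it as a constraint on the certified classifier, valid for nonlinear networks and any training method. We first show that every IBP certificate is tracked by a smooth function whose derivative tensors have small entrywise $\ell_1$ norm. We then consider classes of intrinsic dimension $k$, produced by arbitrary Lipschitz generators and oriented at random in the input space. For all finite-precision networks whose depth and log-width are at most a small power of $k$, we prove that (i) certified accuracy is asymptotically unchanged when each class is replaced by its mean plus white noise, and (ii) for two equally likely classes of equal total variance, *no such network beats a linear classifier*. Both statements allow a slack of about $k^{-1/4}$ in the radius, and this exponent is optimal. The collapse occurs even on tasks that a small network solves robustly at constant radius. Finally, we exhibit tasks on which the $\sqrt{k}$ loss known for linear box reconstruction is, up to an arbitrarily small power of $k$, unavoidable.

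## 1 Introduction

Adversarial examples (Szegedy et al., 2014) have created demand for classifiers whose robustness can be proved. A long-standing obstacle is that training for such proofs costs much more accuracy than training for robustness alone.

**Certified Training.** Leading certified training methods rely on IBP (Mirman et al., 2018; Gowal et al., 2018; Müller et al., 2023). Mao et al. (2024) study the resulting regularization through *propagation tightness*, the ratio of optimal to IBP bounds. They show that exact bounds force sign conditions on the weights of a deep linear network. They also consider data on a randomly oriented $k$-dimensional subspace. Projecting onto this subspace and reconstructing enlarges a box by $\Theta(k)$ under IBP, against $\Theta(\sqrt k)$ under optimal propagation.

These results concern given linear maps. A nonlinear network could avoid those maps, and sufficiently large networks can approximate any continuous function with nearly exact IBP bounds (Baader et al., 2020). This leaves the main question open: *what information in the data can an IBP-certified network of feasible size use?*

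**This Work.** We answer this question for randomly oriented data, allowing curved manifolds in place of subspaces. Such a network can use the mean and the total variance of each class, and asymptotically nothing else.

We show that (i) the IBP certificate of any network has a smooth surrogate whose derivatives depend only polylogarithmically on width, so it cannot exploit weak correlations, however many there are (Theorem 3.1). It follows that (ii) the data can be replaced by white noise around the class means (Theorem 3.4). For two balanced classes of equal total variance, (iii) the best certified accuracy is then given by an explicit formula and attained by a linear classifier (Theorem 3.5). Finally, (iv) this is a cost of interval certification rather than of robustness, and the threshold radius has the optimal exponent (Section 4). The bounds hold simultaneously for all networks, including those built with full knowledge of the distribution.

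## 2 Background

We write $C,c$ for positive absolute constants and $C_r,c_r$ for constants depending only on $r$. Their values may change between occurrences. The input dimension is $d\ge2$.

**Networks.** A network has $L$ layers. Each applies an affine map and then, in each coordinate, either ReLU or the identity. This includes convolutional and residual networks. Every layer, including the input, has at most $W$ neurons. Parameters are multiples of $2^{-B}$ with magnitude at most $2^B$, for an integer $B\ge1$. Single-precision weights satisfy this with $B=149$. We measure a network by its *complexity*
$$\Lambda:=L\,(B+\log_2W).$$

**Interval Bound Propagation** starts from $[x-\epsilon\mathbf 1,x+\epsilon\mathbf 1]$ and maintains an interval $[p_i,-q_i]$ for each neuron. Let $A^\pm=\max(\pm A,0)$ entrywise. An affine map $Ax+b$ and a ReLU act by
$$(p,q)\mapsto(A^+p+A^-q+b,\ A^+q+A^-p-b),\qquad (p,q)\mapsto(\max(p,0),\ \min(q,0)).\tag{1}$$
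Let $S(f,\epsilon)$ be the set of inputs for which all output lower bounds of $f$ are positive.

**Certified Accuracy.** For a classifier $f$ and class $t$, let $f^t$ be the network that outputs the logit differences $y_t-y_i$, $i\ne t$. The subtraction may be merged into the last layer. The complexity of the classifier is the largest complexity of an $f^t$, and
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon):=\Pr_{(x,t)\sim\mathcal D}[x\in S(f^t,\epsilon)].$$
For two classes $t=\pm1$, we take $f$ scalar and $f^t=tf$. IBP is sound: a certified point is classified correctly throughout its box.

**Propagation Tightness** $\tau(x,\epsilon)$ of a scalar network is the length of its exact range on this box divided by the length of its IBP interval (Mao et al., 2024).

## 3 Understanding IBP Regularization

We first derive a property shared by all IBP certificates, without assumptions on the data. We then use it to compare data with white noise, and solve the white-noise problem. Appendix A contains all proofs.

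**Setting.** Let $Q=[-2d,2d]^d$, a cube that contains almost all of the data we consider. For a smooth function $\Psi$, let
$$\|\Psi\|_{(r)}:=\sup_x\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}\Psi(x)|.$$

### 3.1 IBP Certificates Are Smooth

**Theorem 3.1 (Smooth Certificates).** *Let $f$ have complexity $\Lambda$ and let $1/d\le\gamma\le\epsilon\le1$. There is a smooth $\Psi:\mathbb R^d\to[0,1]$ such that*
$$\mathbf 1_{S(f,\epsilon)}\le\Psi\le\mathbf 1_{S(f,\epsilon-\gamma)}\ \text{ on }Q,\qquad \|\Psi\|_{(r)}\le C_r\,\frac{\Lambda^{3(r-1)}}{\gamma^r}\ \text{ for all }r\ge1.$$

For $r=1$, such a bound follows from robustness alone. The additional regularization of IBP appears at $r\ge2$. All $d^2$ second derivatives share one budget, which grows only polylogarithmically with dimension and width.

The proof uses the monotonicity of (1) to write the certified radius as a shallow min-max expression in the input coordinates. The weights determine which terms occur, but every term has slope $\pm1$. This is why no product of weight norms appears in the bound.

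**Corollary 3.2 (Weak Correlations Are Invisible).** *In the setting of Theorem 3.1, let $X\sim\mathcal N(\mu,\Sigma)$ and $X'\sim\mathcal N(\mu,\Sigma')$, with $\|\mu\|_\infty\le d$ and all coordinate variances at most $1$. Then*
$$\Pr[X\in S(f,\epsilon)]\le\Pr[X'\in S(f,\epsilon-\gamma)]+\frac{C\Lambda^3}{\gamma^2}\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|+\frac2d.$$

A robust classifier can aggregate many weak correlations into a strong signal. For an IBP certificate, the advantage is controlled by the largest single one.

### 3.2 Randomly Oriented Data Looks Like White Noise

**Definition 3.3.** A centered random vector $Z\in\mathbb R^d$ with $\mathbb E\|Z\|_2^2=1$ has *intrinsic dimension at least $k\ge1$* if either

- (a) $Z\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma^2\le1/k$, or
- (b) $Z=G(g)$ for a standard Gaussian vector $g$ of any dimension and a map $G$ that is $k^{-1/2}$-Lipschitz in the Euclidean norms.

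Case (a) uses the participation ratio of the covariance. Case (b) admits any generator whose total variance is at least $k$ times its squared Lipschitz constant, however complicated it is to compute. An isotropic Gaussian on a $k$-dimensional subspace satisfies both.

A *randomly oriented task* $\mathcal D$ is a finite mixture of labeled components
$$X_j=\mu_j+\sigma_j\sqrt d\;U_jZ_j,\qquad \|\mu_j\|_\infty\le d,\quad 0<\sigma_j\le1,$$
where each $Z_j$ has intrinsic dimension at least $k$. The average variance per coordinate is $\sigma_j^2$. The matrices $U_j$ are drawn once, each uniformly from the orthogonal group. They may be equal, independent, or dependent in any other way, and the means may depend on them.

The *white-noise task* $\mathcal D_0$ keeps the labels and mixture weights, but replaces $X_j$ by $Y_j\sim\mathcal N(\mu_j,\sigma_j^2I_d)$.

**Theorem 3.4 (White-Noise Invariance).** *With probability at least $1-1/d$ over the orientations, the following holds for every classifier $f$, of any complexity $\Lambda$, and all $0<\gamma\le\epsilon\le1$:*
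$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\operatorname{Cert}_{\mathcal D_0}(f,\epsilon-\gamma)+\eta,\qquad \eta:=\frac{C\Lambda^6}{\gamma^2\sqrt k}.$$
*The same inequality holds with $\mathcal D$ and $\mathcal D_0$ exchanged.*

The error vanishes once $\gamma\gg\Lambda^3k^{-1/4}$. For example, both $\gamma$ and $\eta$ can tend to zero if $\Lambda\le k^{1/13}$, which allows subexponential width or polynomial depth. A network certified on the data is then also certified on white-noise inputs, which may lie far from the data manifold.

### 3.3 Collapse to Linear Classifiers

Consider two equally likely classes, each with one component, with means $\mu_\pm$ and a common scale $\sigma$. Their generators may be entirely different. Let $m=(\mu_+-\mu_-)/2$ and define
$$(w_\epsilon)_i=\operatorname{sign}(m_i)\max(|m_i|-\epsilon,0),\qquad h_\epsilon(x)=\Big\langle w_\epsilon,\ x-\frac{\mu_++\mu_-}2\Big\rangle .$$
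If $w_\epsilon=0$, set $h_\epsilon\equiv1$ instead. With $\Phi$ the standard normal distribution function, put $\operatorname{Opt}(\epsilon)=\Phi(\|w_\epsilon\|_2/\sigma)$.

**Theorem 3.5 (Linear Collapse).** *On the event of Theorem 3.4, for every classifier $f$ of complexity $\Lambda$ and all $0<\gamma\le\epsilon\le1$,*
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\operatorname{Opt}(\epsilon-\gamma)+\eta,\qquad \operatorname{Cert}_{\mathcal D}(h_\epsilon,\epsilon-\gamma)\ge\operatorname{Opt}(\epsilon)-\eta.$$
*In particular, if $2\gamma\le\epsilon$, then*
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\operatorname{Cert}_{\mathcal D}(h_{\epsilon-\gamma},\epsilon-2\gamma)+2\eta.$$

Up to the stated slack, this determines the whole trade-off between IBP-certified radius and accuracy. The optimum is attained by soft-thresholding the difference of the class means. More samples, a different loss, or better optimization cannot improve on it.

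## 4 The Cost of the Collapse

We now show that the information lost to IBP can be robustly usable, and examine how precise our bounds are. Throughout this section, $k$ is a sufficiently large integer and the two classes are equally likely. All networks we construct have one hidden layer and $B=O(\log d)$.

### 4.1 Robustness and Network Width

We begin with a two-class version of the subspace model of Mao et al. (2024). Let $d\ge2k$, and let $U_+,U_-$ be disjoint blocks of $k$ columns of a uniformly random orthogonal matrix. Class $t$ is $\sqrt{d/k}\,U_tg$ with $g\sim\mathcal N(0,I_k)$.

**Theorem 4.1 (Two Subspaces).** *With probability at least $1-1/d$:*

1. *Every classifier has certified accuracy at most $\frac12+C\Lambda^6/(\epsilon^2\sqrt k)$ at every radius $\epsilon\in(0,1]$.*
2. *A network with $4k$ hidden neurons is robustly correct at radius $\frac12$ on at least $99\%$ of the data.*
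3. *For every integer $s$ with $C\le s\le k$, a network with $2^s$ hidden neurons has certified accuracy at least $99\%$ at radius $\frac18\sqrt{s/k}$.*

The robustness in (2) follows from a spectral-norm bound, so it is also easy to verify. For IBP, in contrast, beating chance by a constant at constant radius requires $\Lambda=\Omega(k^{1/12})$. At fixed depth and logarithmic precision, with $d$ polynomial in $k$, width $\exp(k^{\Theta(1)})$ is thus necessary and sufficient.

### 4.2 The Threshold Radius

**Proposition 4.2 (Optimality of the Exponent).** *For $d>2k$, there is a task as in Theorem 3.5, with $\mu_\pm=0$ and $\sigma=1$, on which two hidden neurons achieve certified accuracy $99\%$ at radius $ck^{-1/4}$.*

Here $\operatorname{Opt}\equiv\frac12$, so the exponent $1/4$ in Theorems 3.4 and 3.5 cannot be improved. The higher derivatives in Theorem 3.1 give a smaller threshold when the classes agree in more moments.

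**Theorem 4.3 (Independent Features).** *Fix $r\ge3$ and laws $\nu_\pm$ on $[-1,1]$ whose first $r-1$ moments agree. Let $u_1,\dots,u_k$ be columns of a uniformly random orthogonal matrix. Let class $t$ be $\sqrt{d/k}\sum_jz_ju_j$ with independent $z_j\sim\nu_t$. With probability at least $1-1/d$, every classifier and every $\epsilon\in(0,1]$ satisfy*
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\frac12+C_r\,k\Big(\frac{\Lambda^4}{\epsilon\sqrt k}\Big)^r.$$
*Moreover, $\nu_\pm$ can be chosen so that a network with $(r+1)k$ hidden neurons is robustly correct on all data at radius $1/(2r)$, and a network with $r+1$ hidden neurons is IBP-certified on all data at radius $c_rk^{-1/2}$.*

For these laws, the robust radius is constant, while the best IBP radius lies between $c_rk^{-1/2}$ and $C_r\Lambda^4k^{-1/2+1/r}$. Mao et al. (2024) found a $\sqrt k$ gap between optimal and IBP propagation for one linear map. Here that gap persists, up to a factor $k^{1/r+o(1)}$, for every network with $\Lambda=k^{o(1)}$.

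### 4.3 Tightness after Training

IBP training increases tightness (Mao et al., 2024). Our results limit this increase for any network that keeps a large margin.

**Corollary 4.4 (Margin Limits Tightness).** *Consider either Theorem 3.5 with $\mu_+=\mu_-$ and $\epsilon=C\Lambda^3k^{-1/4}$, or Theorem 4.3 with $\epsilon=C_r\Lambda^4k^{-1/2+1/r}$, on the respective event. Assume $\epsilon\le1$. Suppose $f$ has complexity $\Lambda$, is $\lambda$-Lipschitz for $\ell_\infty$, and satisfies $tf(x)\ge\lambda\rho>0$ on $90\%$ of the data. Then $\tau(x,\epsilon)\le2\epsilon/\rho$ on at least one third of the data.*

## 5 Related Work

Baader et al. (2020) and Wang et al. (2022) prove universal approximation under IBP with networks that may be very large. The latter also show that constructing them is computationally hard. Mirman et al. (2022) prove that IBP cannot be fully precise on certain one-dimensional tasks, with a stronger limit for one hidden layer. Zhang et al. (2022) bound the certified radius of norm-constrained Lipschitz networks on Boolean datasets. These negative results exhibit particular hard instances. We determine the best certified accuracy for every task in a generic family, without norm constraints.

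Tsipras et al. (2019) explain a robustness-accuracy trade-off by weak features that no robust classifier can exploit. The weak correlations in our examples are jointly robust, and become unusable only when an IBP certificate is required. The optimal robust classifier for two isotropic Gaussians, which we use in Theorem 3.5, is due to Bhagoji et al. (2019).

Our analytic tools have a long history. Softmax smoothing combined with interpolation or Lindeberg replacement is used for maxima by Chatterjee (2005; 2006) and Chernozhukov et al. (2013). Peccati & Turchi (2021) treat min-max statistics, including those of functions of Gaussians. Oral & Podder (2026, Lemma 7.4), extending work they cite, bound derivatives of smoothed average-maximum circuits by the induction on which our Lemma A.2 is a variation. The idea that small second-order $\ell_1$ weight prevents shallow circuits from detecting weak Gaussian correlations is that of Raz & Tal (2019). Ikenmeyer et al. (2019) relate the Boolean analogue of interval evaluation to monotone circuits. Diaconis & Freedman (1984) show that low-dimensional random projections are nearly Gaussian.

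Our contribution is to bring arbitrary IBP certificates within reach of these tools, and to derive an invariance principle for the entire input vector that holds for networks chosen after the orientation.

## 6 Conclusion

IBP certification limits the total strength of the interactions a classifier can use. On randomly oriented data of high intrinsic dimension, this leaves only class means and total variances. In the balanced two-class case, it reduces deep networks to linear classifiers. Any gain over linear models must come from structure outside this model, such as strong correlations between individual pixels, a few dominant directions, or separate clusters.

Our bounds are asymptotic and give no numerical guarantee at the scale of current image benchmarks. They concern IBP certificates, and do not restrict networks certified by stronger verifiers. Two questions remain open. The first is whether the collapse persists for polynomial-size networks of unrestricted depth. The second is where, between $k^{-1/2}$ and $k^{-1/4}$, the threshold lies for the particular task of Theorem 4.1.

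## References

- M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab., 2006.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Relat. Fields, 2009.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist., 2013.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
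- C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. J. ACM, 2019.
- Y. Mao, M. N. Müller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR, 2024.
- M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
- M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. TMLR, 2022.
- M. N. Müller, F. Eckert, M. Fischer, M. Vechev. Certified training: Small boxes are all you need. ICLR, 2023.
- S. Oral, S. Podder. EQP ⊆ IP does not relativize. arXiv:2611.12746, 2026.
- G. Peccati, N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137, 2021.
- R. Raz, A. Tal. Oracle separation of BQP and PH. STOC, 2019.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
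- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.
- Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.
- B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. NeurIPS, 2022.

## A Deferred Proofs

We use three standard facts about independent standard Gaussian vectors $g,g'$. For locally Lipschitz functions $a,b$ that are square integrable together with their gradients, the covariance identity (see Chatterjee, 2009) states
$$\operatorname{Cov}(a(g),b(g))=\int_0^1\mathbb E\big\langle\nabla a\big(sg+\sqrt{1-s^2}\,g'\big),\nabla b(g)\big\rangle\,ds.\tag{2}$$
The Poincaré inequality states $\operatorname{Var}a(g)\le\mathbb E\|\nabla a(g)\|_2^2$. Hypercontractivity states $\|P(g)\|_{L^q}\le(q-1)^{n/2}\|P(g)\|_{L^2}$ for $q\ge2$ and polynomials $P$ of degree $n$.

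### Proof of Theorem 3.1

A *min-max expression* is a finite tree with leaves $\pm x_i-\theta$, $\theta\in\mathbb R$, whose inner nodes take minima or maxima. We also allow the constant expressions $\pm\infty$. We first show that such an expression approximates the certified radius.

**Lemma A.1.** *Let $h=1/(8d)$. There is a min-max expression $R$ of depth at most $C\Lambda$ and fan-in at most $2^{C\Lambda}$ such that, for $x\in Q$ and $\epsilon\in[0,1]$,*
$$R(x)\ge\epsilon\ \Longrightarrow\ x\in S(f,\epsilon)\ \Longrightarrow\ R(x)\ge\epsilon-h.$$

*Proof.* The maps (1) are defined and nondecreasing for all $(p,q)$, including pairs that describe empty intervals. For $\xi\in\mathbb R^{2d}$, let $\Gamma(\xi)\in\{0,1\}$ indicate that all output lower bounds are positive when propagation starts from $\xi$. Then $\Gamma$ is nondecreasing, and $x\in S(f,\epsilon)$ exactly when $\Gamma((x,-x)-\epsilon\mathbf 1)=1$.

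Let $[\xi]$ be obtained by clipping each coordinate to $[-3d,3d]$ and rounding down to a multiple of $h$. Put $\Gamma'(\xi)=\Gamma([\xi])$.

We compute $\Gamma'$ from $[\xi]$ by a circuit of nondecreasing gates with at most two inputs. Each bound in (1) uses multiplications by nonnegative constants, a balanced tree of additions, and one gate for the bias and activation. A balanced tree of minima and a threshold gate produce the output. The depth is $D\le CL\log_2W\le C\Lambda$.

By induction, all values computed within layer $\ell$ are multiples of $h2^{-B\ell}$ and have magnitude at most $3d\,((2W+1)2^B)^\ell$. Since $d\le W$, each gate $v$ has a finite range $V_v$ with at most $N\le2^{C\Lambda}$ elements.

For a gate $v=\psi(a,b)$, monotonicity gives
$$v\ge\theta\iff\bigvee_{\substack{(\theta_a,\theta_b)\in V_a\times V_b\\ \psi(\theta_a,\theta_b)\ge\theta}}\big((a\ge\theta_a)\wedge(b\ge\theta_b)\big).$$
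Unary gates are treated in the same way. For an input gate and a threshold $\theta$ in its range, $[\xi]_i\ge\theta$ always holds if $\theta=-3d$, and is otherwise equivalent to $\xi_i\ge\theta$. Unfolding, $\Gamma'$ is an AND-OR formula in conditions $\xi_i\ge\theta$, with depth at most $2D$ and fan-in at most $N^2$.

Eliminate constants. If the formula becomes true or false, set $T=+\infty$ or $T=-\infty$, respectively. Otherwise, obtain $T$ by replacing each condition by $\xi_i-\theta$, AND by min, and OR by max. In all cases,
$$\Gamma'(\xi)=1\iff T(\xi)\ge0,\qquad T(\xi-s\mathbf 1)=T(\xi)-s.$$

Set $R(x)=T(x,-x)$ and $\xi=(x,-x)-\epsilon\mathbf 1$. Neither $\xi$ nor $\xi+h\mathbf 1$ is clipped, so $[\xi]\le\xi\le[\xi+h\mathbf 1]$. Hence $\Gamma'(\xi)\le\Gamma(\xi)\le\Gamma'(\xi+h\mathbf 1)$, which is the claim. ∎

**Lemma A.2.** *Let $R$ be a finite-valued min-max expression of depth at most $H\ge1$ and fan-in at most $M\ge2$. For each $\beta>0$, there is a smooth $\tilde R$ with $|\tilde R-R|\le H\ln M/\beta$ and $\|\tilde R\|_{(r)}\le C_r(\beta H)^{r-1}$ for all $r\ge1$.*

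*Proof.* Replace every maximum by $s(v)=\beta^{-1}\ln\sum_je^{\beta v_j}$ and every minimum by $-s(-v)$. These functions are $1$-Lipschitz for $\ell_\infty$ and differ from the operations they replace by at most $\ln M/\beta$. The errors add over depth, proving the first bound.

Write $\pi_j=\partial_js$. Then $\pi$ is a probability vector and $\partial_l\pi_j=\beta\pi_j(\delta_{jl}-\pi_l)$. Differentiate a monomial of degree $n$ in $\pi$ with respect to $v_l$, and sum the absolute values of all resulting monomials over $l$. The result is $2n\beta$ times the original monomial. Derivatives of $s$ of order $n$ contain only monomials of degree at most $n$. Induction therefore gives
$$\|s\|_{(n)}\le(n-1)!\,(2\beta)^{n-1}.$$
The same holds for $-s(-v)$.

For $F=s(F_1,\dots,F_M)$, the multivariate chain rule, summed over all indices, gives
$$\|F\|_{(r)}\le\sum_{P}\|s\|_{(|P|)}\prod_{I\in P}\max_j\|F_j\|_{(|I|)},\tag{3}$$
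where $P$ ranges over partitions of $\{1,\dots,r\}$. Let $a_r(n)$ be the largest value of $\|F\|_{(r)}$ among nodes of height at most $n$. Then $a_1(n)\le1$, and $a_r(0)=0$ for $r\ge2$.

Assume the claimed bound at every node for all orders below $r$. The one-block partition in (3) has coefficient exactly $1$. A partition with $p\ge2$ blocks contributes at most $C_r\beta^{p-1}(\beta H)^{r-p}\le C_r\beta^{r-1}H^{r-2}$. Thus
$$a_r(n)\le a_r(n-1)+C_r\beta^{r-1}H^{r-2}.$$
Summing over $n\le H$ completes the induction. ∎

*Proof of Theorem 3.1.* Take $R$ from Lemma A.1. If $R=+\infty$ or $R=-\infty$, take $\Psi=1$ or $\Psi=0$. Otherwise, apply Lemma A.2 with $\beta=8H\ln M/\gamma$. Then $|\tilde R-R|\le\gamma/8$ and $\beta H\le C\Lambda^3/\gamma$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[-\frac14,\infty)$. Set
$$\Psi=\chi\big((\tilde R-\epsilon)/\gamma\big).$$
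Let $x\in Q$. If $x\in S(f,\epsilon)$, then $\tilde R(x)\ge\epsilon-h-\gamma/8\ge\epsilon-\gamma/4$, so $\Psi(x)=1$. If $\Psi(x)>0$, then $R(x)>\epsilon-\gamma$, so $x\in S(f,\epsilon-\gamma)$. Finally, the chain rule as in (3) gives
$$\|\Psi\|_{(r)}\le C_r\sum_{p=1}^r\gamma^{-p}(\Lambda^3/\gamma)^{r-p}\le C_r\Lambda^{3(r-1)}\gamma^{-r}.\qquad∎$$

### Proof of Corollary 3.2

Take $X,X'$ independent and put $X_s=\mu+\sqrt s(X-\mu)+\sqrt{1-s}(X'-\mu)$. Gaussian integration by parts gives
$$\tfrac{d}{ds}\mathbb E\Psi(X_s)=\tfrac12\mathbb E\langle\Sigma-\Sigma',\nabla^2\Psi(X_s)\rangle.$$
Its absolute value is at most $\frac12\|\Psi\|_{(2)}\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|$. By Markov's inequality, $\Pr[X\notin Q]\le\mathbb E\|X-\mu\|_2^2/d^2\le1/d$, and likewise for $X'$. Theorem 3.1 now gives the claim. ∎

### Proof of Theorem 3.4

A *Stein kernel* for $Z$ is a random matrix $K$ on the same probability space such that
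$$\mathbb E[Z_i\psi(Z)]=\sum_j\mathbb E[K_{ij}\partial_j\psi(Z)]\tag{4}$$
for all $i$ and all smooth $\psi$ for which $\psi$ and $\nabla\psi$ grow at most polynomially.

**Lemma A.3.** *If $Z$ has intrinsic dimension at least $k$, then $k\le d$, and $Z$ has a Stein kernel with*
$$\mathbb E\|K\|_F\le k^{-1/2},\qquad \mathbb E\|K^\top Z\|_2\le k^{-3/4},\qquad \mathbb E\big|\|Z\|_2^2-1\big|\le2k^{-1/2}.$$

*Proof.* In case (a), take $K=\Sigma$. Then $\mathbb E\|\Sigma Z\|_2^2=\operatorname{tr}\Sigma^3\le(\operatorname{tr}\Sigma^2)^{3/2}$ and $\operatorname{Var}\|Z\|_2^2=2\operatorname{tr}\Sigma^2$. Also, $1=(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}\Sigma^2\le d/k$.

In case (b), the Jacobian $J$ of $G$ exists almost everywhere and has operator norm at most $k^{-1/2}$. Define
$$\bar J(g)=\int_0^1\mathbb E_{g'}J\big(sg+\sqrt{1-s^2}\,g'\big)\,ds,\qquad K=\bar J(g)J(g)^\top.$$
Identity (2), with $a=G_i$ and $b=\psi\circ G$, gives (4).

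Let $G=\sum_{n\ge1}G^{(n)}$ be the decomposition by Hermite degree. The expectation over $g'$ multiplies degree $n-1$ by $s^{n-1}$, so $\bar J=\sum_n\nabla G^{(n)}/n$. Since $\mathbb E\|\nabla G^{(n)}\|_F^2=n\,\mathbb E\|G^{(n)}\|_2^2$, orthogonality gives
$$\mathbb E\|\bar J\|_F^2=\sum_n\tfrac1n\mathbb E\|G^{(n)}\|_2^2\le1.$$
Hence $\mathbb E\|K\|_F\le k^{-1/2}$. Moreover, $\|K\|_{\rm op}\le1/k$, so $\mathbb E\|K^\top Z\|_2\le1/k$.

The Poincaré inequality gives $\operatorname{Var}\|Z\|_2^2\le4\,\mathbb E\|J^\top Z\|_2^2\le4/k$. It also gives $\operatorname{Var}Z_i\le1/k$, and summing over $i$ shows $k\le d$. ∎

Let $K^\circ=\frac12(K+K^\top)-\frac{\operatorname{tr}K}{d}I$. This matrix is symmetric and traceless, with $\|K^\circ\|_F\le\|K\|_F$. Write $\|\cdot\|_{\max}$ for the largest absolute entry. For a fixed orthogonal matrix $U$, define
$$a(U)=d\,\mathbb E\|UK^\circ U^\top\|_{\max},\qquad b(U)=\sqrt d\,\mathbb E\|UK^\top Z\|_\infty.$$
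These two numbers do not depend on any network. This is what makes the theorem uniform.

**Lemma A.4.** *Let $X=\mu+\sigma\sqrt d\,UZ$ and $Y\sim\mathcal N(\mu,\sigma^2I)$, with $0<\sigma\le1$. For every bounded smooth $\Psi$ with bounded derivatives,*
$$|\mathbb E\Psi(X)-\mathbb E\Psi(Y)|\le\big(a(U)+2k^{-1/2}\big)\|\Psi\|_{(2)}+b(U)\|\Psi\|_{(3)}.$$

*Proof.* Replacing $\Psi$ by $\Psi(\mu+\sigma\,\cdot)$ does not increase its seminorms, so assume $\mu=0$ and $\sigma=1$. Take $Y$ independent of $(Z,K)$ and put $X_s=\sqrt sX+\sqrt{1-s}\,Y$. For $0<s<1$, identity (4) and Gaussian integration by parts give
$$\tfrac d{ds}\mathbb E\Psi(X_s)=\tfrac12\mathbb E\big\langle d\,UKU^\top-I,\ \nabla^2\Psi(X_s)\big\rangle.$$
The Hessian is symmetric. With $\Delta$ denoting the Laplacian, the inner product equals
$$\big\langle d\,UK^\circ U^\top,\nabla^2\Psi\big\rangle+\big(\|Z\|_2^2-1\big)\Delta\Psi+\big(\operatorname{tr}K-\|Z\|_2^2\big)\Delta\Psi.$$
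The expectations of the first two terms are bounded in absolute value by $a(U)\|\Psi\|_{(2)}$ and $2k^{-1/2}\|\Psi\|_{(2)}$.

For the third, condition on $Y$ and apply (4) to $z\mapsto z_i\,\Delta\Psi(\sqrt{sd}\,Uz+\sqrt{1-s}\,Y)$. Summing over $i$ gives
$$\mathbb E\big[(\|Z\|_2^2-\operatorname{tr}K)\Delta\Psi(X_s)\big]=\sqrt{sd}\;\mathbb E\big\langle UK^\top Z,\ \nabla\Delta\Psi(X_s)\big\rangle.$$
The absolute value of the right side is at most $b(U)\|\Psi\|_{(3)}$. Integrating over $s$ proves the lemma. ∎

**Lemma A.5.** *For uniformly random orthogonal $U$ and $q=2+\ln d$,*
$$\|a(U)\|_{L^q}\le\frac{C\ln d}{\sqrt k},\qquad \|b(U)\|_{L^q}\le\frac{C\sqrt{\ln d}}{k^{3/4}},\qquad \big\|\,\|U\|_{\max}\big\|_{L^q}\le C\sqrt{\frac{\ln d}{d}}.$$

*Proof.* Write a standard Gaussian in $\mathbb R^d$ as $g=\|g\|_2w$, with $w$ uniform on the sphere and independent of $\|g\|_2$. Let $M$ be a fixed symmetric traceless matrix and $v$ a fixed vector. Hypercontractivity gives $\|g^\top Mg\|_{L^q}\le\sqrt2\,q\|M\|_F$ and $\|\langle g,v\rangle\|_{L^q}\le\sqrt q\|v\|_2$. The $L^q$ norms of $\|g\|_2^2$ and $\|g\|_2$ are at least $d$ and $\sqrt d$. By independence,
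$$\|w^\top Mw\|_{L^q}\le\sqrt2\,q\|M\|_F/d,\qquad \|\langle w,v\rangle\|_{L^q}\le\sqrt{q/d}\,\|v\|_2.$$

Each row of $U$ is distributed as $w$. So are $w_\pm=(u\pm u')/\sqrt2$ for distinct rows $u,u'$, and $u^\top Mu'=\frac12(w_+^\top Mw_+-w_-^\top Mw_-)$. The two bounds therefore apply to every entry of $UMU^\top$ and of $Uv$, respectively.

Taking a maximum over at most $d^2$ entries costs a factor $d^{2/q}\le e^2$ in $L^q$. Standard basis vectors $v$ give the last claim. For the first two, take $M=K^\circ$ and $v=K^\top Z$, and apply Minkowski's integral inequality and Lemma A.3. ∎

*Proof of Theorem 3.4.* Let $\alpha_j$ be the mixture weights, and let $a_j,b_j$ be the functions above for $Z_j$. By the triangle inequality, $\sum_j\alpha_ja_j(U_j)$ and $\sum_j\alpha_jb_j(U_j)$ satisfy the $L^q$ bounds of Lemma A.5, whatever the dependence among the $U_j$. By Markov's inequality, both sums are at most $e$ times those bounds, except with probability $2e^{-q}\le1/d$. Fix orientations for which this holds.

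Put $\zeta=\Lambda^3/(\gamma k^{1/4})$, so that $\eta=C\zeta^2$. The claim is trivial if $\zeta>1$. Otherwise $\gamma\ge k^{-1/4}\ge1/d$. For any smooth $[0,1]$-valued functions $\Psi_j$ obeying the derivative bounds of Theorem 3.1, Lemma A.4 and $\ln d\le\Lambda$ give
$$\sum_j\alpha_j|\mathbb E\Psi_j(X_j)-\mathbb E\Psi_j(Y_j)|\le\frac{C\Lambda^3\ln d}{\gamma^2\sqrt k}+\frac{C\Lambda^6\sqrt{\ln d}}{\gamma^3k^{3/4}}\le C\zeta^2.\tag{5}$$

Let $\Psi_j$ be the surrogate for $f^{t_j}$, where $t_j$ is the label of component $j$. Both $X_j$ and $Y_j$ have total variance at most $d$, so each leaves $Q$ with probability at most $1/d\le\zeta^2$. Therefore
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\sum_j\alpha_j\mathbb E\Psi_j(X_j)+\zeta^2,\qquad \sum_j\alpha_j\mathbb E\Psi_j(Y_j)\le\operatorname{Cert}_{\mathcal D_0}(f,\epsilon-\gamma)+\zeta^2.$$
Combine these with (5). Exchanging $X_j$ and $Y_j$ proves the reverse statement. ∎

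### Proof of Theorem 3.5

Let $\bar\mu=(\mu_++\mu_-)/2$ and $\delta=\epsilon-\gamma$. The vector $v=m-w_\delta$ satisfies $\|v\|_\infty\le\delta$. If a white-noise sample $Y$ of class $t$ is certified at radius $\delta$, then $Y-tv$ is classified correctly. This shifted sample has law $\mathcal N(\bar\mu+tw_\delta,\sigma^2I)$. By the Neyman–Pearson lemma, no classifier distinguishes these two laws with accuracy above $\Phi(\|w_\delta\|_2/\sigma)$. Thus $\operatorname{Cert}_{\mathcal D_0}(f,\delta)\le\operatorname{Opt}(\delta)$, and Theorem 3.4 gives the first inequality.

For the second, write $w=w_\epsilon$. If $w=0$, the constant classifier has certified accuracy $\frac12=\operatorname{Opt}(\epsilon)$. Otherwise, IBP certifies $h_\epsilon$ at $(x,t)$ and radius $\epsilon'$ exactly when $th_\epsilon(x)>\epsilon'\|w\|_1$. Under $\mathcal D_0$, the variable $th_\epsilon(Y)-\epsilon\|w\|_1$ is Gaussian with standard deviation $\sigma\|w\|_2$ and mean
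$$\langle w,m\rangle-\epsilon\|w\|_1=\|w\|_2^2.$$
Hence $\operatorname{Cert}_{\mathcal D_0}(h_\epsilon,\epsilon)=\operatorname{Opt}(\epsilon)$.

The function $\Psi_t=\chi\big((th_\epsilon/\|w\|_1-\epsilon)/\gamma\big)$ lies between the indicators of certification at radii $\epsilon$ and $\epsilon-\gamma$. It satisfies $\|\Psi_t\|_{(r)}\le C_r\gamma^{-r}$. Thus (5) gives the second inequality, the case $\zeta>1$ again being trivial. Applying it with $\epsilon-\gamma$ in place of $\epsilon$ yields the last statement. ∎

### Proof of Theorem 4.1 and Proposition 4.2

We use one construction twice. Suppose vectors $a_1,\dots,a_n$ have $\ell_1$ norm at most $1$ and are orthogonal to every point of class $-1$. Consider
$$f(x)=\sum_{j=1}^n\operatorname{ReLU}(\langle a_j,x\rangle-2\epsilon)-\epsilon.\tag{6}$$
On class $-1$, every preactivation has IBP upper bound at most $-\epsilon$, so the output upper bound is $-\epsilon$. If $\max_j\langle a_j,x\rangle\ge6\epsilon$, the output lower bound is at least $2\epsilon$.

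**Rounding.** Here and in the next proof, we describe networks with real parameters and integer output weights. Rounding to multiples of $2^{-B}$ changes each preactivation on $[-3d,3d]^d$, and its IBP bounds on boxes in that cube, by at most $(3d^2+1)2^{-B}$. Every inequality we need has inverse-polynomial slack in $d$ and involves at most polynomially many neurons. Hence $B=O(\log d)$, with a constant depending on $r$ in Theorem 4.3, preserves these inequalities for $x\in Q$. The data leaves $Q$ with probability at most $1/d$, and in Theorem 4.3 it never does.

*Proof of Theorem 4.1.* Part (1) is Theorem 3.5 with $m=0$ and $\gamma=\epsilon$.

For part (2), take $f(x)=\|U_+^\top x\|_1-\|U_-^\top x\|_1$, which uses $4k$ ReLUs. On class $t$, we have $tf(x)=\sqrt{d/k}\,\|g\|_1$. Since $\mathbb E|g_1|=\sqrt{2/\pi}>\frac34$, this exceeds $\frac34\sqrt{dk}$ with probability tending to $1$ as $k\to\infty$. If $\|v\|_\infty\le\frac12$, orthonormality of the $2k$ columns gives
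$$|f(x+v)-f(x)|\le\sqrt{2k}\,\|v\|_2\le\sqrt{dk/2}<0.71\sqrt{dk}.$$

For part (3), let $V$ consist of the first $s$ columns of $U_+$. Use (6) with $a_e=Ve/\sqrt{sd}$ for $e\in\{\pm1\}^s$. These vectors are orthogonal to class $-1$, and $\|a_e\|_1\le\sqrt d\|a_e\|_2=1$. On class $+1$,
$$\max_e\langle a_e,x\rangle=\frac1{\sqrt{sk}}\sum_{i\le s}|g_i|\ge\frac34\sqrt{s/k}=6\epsilon$$
with probability tending to $1$ as $s\to\infty$. ∎

*Proof of Proposition 4.2.* Let $\lambda=(2k)^{-1/2}$ and
$$\Sigma_-=\frac{I-e_1e_1^\top}{d-1},\qquad \Sigma_+=\lambda e_1e_1^\top+(1-\lambda)\Sigma_-.$$
Both matrices have trace $1$ and satisfy $\operatorname{tr}\Sigma_\pm^2\le\lambda^2+1/(d-1)\le1/k$. Take $Z_\pm\sim\mathcal N(0,\Sigma_\pm)$ with a common orientation $U$, and put $a=Ue_1/\sqrt d$. Then $\|a\|_1\le1$. The variable $\langle a,x\rangle$ vanishes on class $-1$ and has law $\mathcal N(0,\lambda)$ on class $+1$. Use (6) with the vectors $\pm a$. Certification fails with probability at most $6\epsilon/\sqrt\lambda+1/d$. This is below $0.01$ for $\epsilon=ck^{-1/4}$, small $c$, and large $k$. ∎

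### Proof of Theorem 4.3

By Lemma A.5 and Markov's inequality, with probability at least $1-1/d$ all vectors $v_j=\sqrt{d/k}\,u_j$ satisfy $\|v_j\|_\infty\le C\sqrt{\ln d/k}$. All data points have Euclidean norm at most $\sqrt d$ and so lie in $Q$. The bound is trivial for $\epsilon<1/d$. Otherwise, take $\Psi$ from Theorem 3.1 with $\gamma=\epsilon$. The sets $S(f,0)$ and $S(-f,\epsilon)$ are disjoint, so
$$\operatorname{Cert}_{\mathcal D}(f,\epsilon)\le\tfrac12\mathbb E_+\Psi+\tfrac12(1-\mathbb E_-\Psi),$$
where $\mathbb E_t$ is expectation over class $t$.

Change the laws of $z_1,\dots,z_k$ from $\nu_+$ to $\nu_-$ one at a time. At step $j$, condition on the other features and expand $\Psi$ in $z_j$ around $0$ to order $r-1$. The polynomial part has the same expectation under both laws. The remainder is at most $\|\Psi\|_{(r)}\|v_j\|_\infty^r/r!$. Thus
$$|\mathbb E_+\Psi-\mathbb E_-\Psi|\le C_r\,k\,\frac{\Lambda^{3(r-1)}}{\epsilon^r}\Big(\frac{\ln d}k\Big)^{r/2}\le C_r\,k\Big(\frac{\Lambda^4}{\epsilon\sqrt k}\Big)^r.$$

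For the constructions, let $\nu_t$ be the law of the average of $r$ uniform signs, conditioned on their product being $t$. Any $r-1$ of the signs remain independent and uniform, so the first $r-1$ moments agree. The two supports alternate along a grid of spacing $2/r$ in $[-1,1]$.

Let $\phi$ equal $t$ on the support of $\nu_t$, interpolate linearly between grid points, and be constant outside $[-1,1]$. It is $r$-Lipschitz. It is also a constant plus $r+1$ shifted ReLUs with integer coefficients of magnitude at most $2r$.

The features are recovered by $z_j(x)=\sqrt{k/d}\,\langle u_j,x\rangle$. A perturbation of radius $\epsilon$ moves the feature vector by at most $\sqrt k\,\epsilon$ in $\ell_2$, and hence by at most $k\epsilon$ in $\ell_1$. The network $\sum_j\phi(z_j(x))$ equals $tk$ on class $t$ and changes by at most $k/2$ when $\epsilon=1/(2r)$. The network $\phi(z_1(x))$ equals $t$, and its IBP bounds differ from $t$ by at most $2r(r+1)\sqrt k\,\epsilon$. This is $\frac12$ for $\epsilon=1/(4r(r+1)\sqrt k)$. ∎

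### Proof of Corollary 4.4

Choose the constant in $\epsilon$ so that Theorem 3.5 with $\gamma=\epsilon$, or Theorem 4.3, bounds certified accuracy by $0.55$. At least $35\%$ of the data then satisfies $tf(x)\ge\lambda\rho$ without being certified. At such a point, the IBP interval of $tf$ contains both $tf(x)$ and a nonpositive number, so its length is at least $\lambda\rho$. The exact range has length at most $2\lambda\epsilon$. Their ratio is at most $2\epsilon/\rho$. ∎
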